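\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\M}{\mathbf{M}}

\title{A short proof of parameter convergence for the\\
EM estimation of generators in credit risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rating migrations are reported through Transition Probability Matrices (TPMs),
and the Expectation-Maximization (EM) algorithm is a standard way to fit a
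Markov generator to them. The main convergence theorem of dos Reis and Smith
\cite{dRS18} says that each EM step raises the expected log-likelihood by at
least a constant times the squared length of the step.

We prove this theorem in a few lines, from the observation that a company
either keeps its initial rating or leaves it. No transition probability has to
be estimated, fewer hypotheses are needed, and for rates bounded by $1/\epsilon$
the constant improves from exponentially small in $1/\epsilon$ to the optimal
order $\epsilon^2$. As a complement, we use \L ojasiewicz's gradient inequality
to complete the passage from this theorem to convergence of the whole sequence.
\end{abstract}

\section{Introduction}

A Transition Probability Matrix (TPM) records what fraction of the companies
in each rating class is found in each class one period later. Default
probabilities over other horizons require a model, and the usual one is a
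continuous time Markov chain with generator $\Q$. An observed TPM is seldom the
exponential of a generator (see \cite{IRW01}), so $\Q$ has to be estimated.
Bladt and S\o rensen \cite{BS05} do this with the Expectation-Maximization (EM)
algorithm. Since risk charges are computed from the entries of $\Q$, one needs
to know that these entries settle down as the algorithm runs.

\smallskip
\textbf{The problem at hand.}
Dos Reis and Smith address this question with their main convergence result
\cite[Theorem 2.9]{dRS18}. Let $R$ be the function maximized in the M-step. They
show that, on a constrained space of generators $\Lambda_\epsilon$, there is a
$\lambda>0$ for which all EM iterates satisfy
\begin{equation}\label{eq:main}
R(\Q^{(k+1)};\Q^{(k)})-R(\Q^{(k)};\Q^{(k)})
\ge\lambda\|\Q^{(k+1)}-\Q^{(k)}\|^2 .
\end{equation}
This is the forcing condition of Wu \cite{Wu83}. Their proof rests on three
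separate estimates for the chain conditioned on its endpoints, and it is the
only proof we know of; the later paper \cite{dRPS20} keeps the same assumption
and refers back to it. From \eqref{eq:main} they conclude that the iterates
converge to a stationary point or go to the boundary \cite[Theorem 2.10]{dRS18}.

\smallskip
\textbf{Contribution of this work.}
\begin{enumerate}
\item We prove \eqref{eq:main} directly from the definition of the algorithm
(Theorem~\ref{thm:main}). A path that starts in rating $i$ either spends the
whole period there or jumps out. The M-step sets the new rates equal to expected
jumps divided by expected holding time, and so it turns this alternative into a
lower bound on the expected holding time. Nothing else about the chain is needed.

\item We give a complete proof of \cite[Theorem 2.10]{dRS18}. That the steps
vanish and the limit points are stationary follows at once from \eqref{eq:main}
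(Corollary~\ref{cor:steps}). That there is only one limit point takes a further
argument, which we supply in Theorem~\ref{thm:conv}. There, and only there, we
quote \L ojasiewicz's inequality for analytic functions.
\end{enumerate}

Section~\ref{sec:EM} contains the results and their proofs, and
Section~\ref{sec:comp} compares them with earlier work. The textbook properties
of the EM that we use are proved in Appendix~\ref{app}.

\section{The EM Algorithm}\label{sec:EM}

\noindent\textbf{Preliminaries and conventions.}
The ratings are $1,\dots,h$, where $h$ is default. The data are stochastic
matrices $\mathbf P^1,\dots,\mathbf P^N$ with $P^u_{hh}=1$, each covering a period
of length $t>0$. We put
\[
n_{sr}=\sum_{u=1}^N P^u_{sr},\qquad\text{so that}\qquad \sum_{r=1}^h n_{sr}=N
\quad\text{for every } s.
\]
A pair $(s,r)$ is \emph{observed} if $n_{sr}>0$, and sums over $(s,r)$ run over
observed pairs only.

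A \emph{generator} is a real $h$-by-$h$ matrix $\Q=(q_{ij})$ with non-negative
off-diagonal entries, called its \emph{rates}, and zero row sums. We write $\cD$
for the set of generators with $(e^{t\Q})_{sr}>0$ for all observed pairs. For a
chain $X$ on $[0,t]$, let $K_{ij}$ count the jumps from $i$ to $j$ and let $S_i$
be the time spent in $i$. The norm $\|\cdot\|$ is the Euclidean norm of all
entries, and a logarithmic term with coefficient $0$ is read as $0$.

\subsection{The algorithm}

Given $\Q\in\cD$, the E-step computes
\begin{equation}\label{eq:E}
\begin{aligned}
\bar K_{ij}&=\sum_{s,r}n_{sr}\,\bE_{\Q}[K_{ij}\mid X(0)=s,\,X(t)=r],\\
\bar S_{i}&=\sum_{s,r}n_{sr}\,\bE_{\Q}[S_{i}\mid X(0)=s,\,X(t)=r].
\end{aligned}
\end{equation}
These are the quantities $\bE_{\Q}[K_{ij}(T)|\mathbf P]$ and
$\bE_{\Q}[S_i(T)|\mathbf P]$ of \cite[(2.6)]{dRS18}. They are finite, and
$\bar S_i>0$ because a path started at $i$ has $S_i>0$. The M-step maximizes
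\begin{equation}\label{eq:R}
R(\Q';\Q)=\sum_{i}\sum_{j\ne i}\big(\bar K_{ij}\log q'_{ij}-\bar S_i\,q'_{ij}\big)
\end{equation}
over generators $\Q'$. From now on $\Q'$ denotes the maximizer, whose rates are
\begin{equation}\label{eq:M}
q'_{ij}=\bar K_{ij}/\bar S_i .
\end{equation}
The EM sequence is $\Q^{(k+1)}=(\Q^{(k)})'$. If $q_{ij}=0$ then $\bar K_{ij}=0$,
so zero rates remain zero. In particular an absorbing state remains absorbing.

\subsubsection*{Convergence of the likelihood}

The log-likelihood of the data is
\[
\ell(\Q)=\sum_{s,r}n_{sr}\log (e^{t\Q})_{sr}.
\]
This formula defines a real-analytic function on an open set of real
$h$-by-$h$ matrices containing $\cD$. Let $A_{ij}$ be its partial derivative in
the entry $(i,j)$, with all $h^2$ entries treated as free variables. The next
lemma consists of Fisher's identity and the ascent property of \cite{DLR77},
written out for this model. Its proof is in Appendix~\ref{app}.

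\begin{lemma}\label{lem:EM}
Let $\Q\in\cD$ and $i\neq j$.
\begin{enumerate}
\item[(i)] $\bar S_i=A_{ii}$ and $\bar K_{ij}=q_{ij}A_{ij}$. Hence
$q'_{ij}=q_{ij}A_{ij}/A_{ii}$, and $\Q\mapsto\Q'$ is continuous on $\cD$.
\item[(ii)] $A_{ij}(\Q)\ge0$. If $A_{ij}(\Q)>0$, then $A_{ij}>0$ at every
generator in $\cD$ whose rates are positive wherever those of $\Q$ are.
\item[(iii)] $\Q'\in\cD$ and $\ell(\Q')-\ell(\Q)\ge R(\Q';\Q)-R(\Q;\Q)\ge 0$.
\end{enumerate}
\end{lemma}

Since $\ell\le0$ on $\cD$, the values $\ell(\Q^{(k)})$ increase to a finite limit.
When $\ell$ is regarded as a function of the rates alone, the chain rule gives
\begin{equation}\label{eq:score}
\frac{\partial\ell}{\partial q_{ij}}=A_{ij}-A_{ii}.
\end{equation}
We call $\Q\in\cD$ \emph{stationary} if \eqref{eq:score} vanishes for every
positive rate (compare the allowed pairs of \cite[Definition 2.13]{dRS18}). By
(i), this is equivalent to $\Q'=\Q$.

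\subsection{The parameter convergence criterion}

The constraint used in \cite{dRS18} is the following.

\begin{assumption}[Element constraint]\label{ass}
Fix $\epsilon\in(0,1)$, and call $q_{12}$ and $q_{i,i\pm1}$, $2\le i\le h-1$, the
adjacent rates. Let $\Lambda_\epsilon$ be the set of generators with zero last
row, all rates below $1/\epsilon$, and all adjacent rates above $\epsilon$. The
iterates belong to $\Lambda_\epsilon$.
\end{assumption}

Positive adjacent rates make every state accessible from every $s<h$, so the
closure $\overline{\Lambda}_\epsilon$ is a compact subset of $\cD$. We now come to
the main theorem. Its proof uses only \eqref{eq:E}--\eqref{eq:M}, and does not
use Lemma~\ref{lem:EM}.

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1)$ and $\Q\in\cD$, and suppose that the rates of $\Q$ and of
$\Q'$ are at most $1/\epsilon$. Then
\[
R(\Q';\Q)-R(\Q;\Q)\ \ge\ \lambda\,\|\Q'-\Q\|^2,
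\qquad \lambda=\frac{Nt\,\epsilon^2}{4h(1+ht)} .
\]
In particular, under Assumption~\ref{ass}, inequality \eqref{eq:main} holds with
this $\lambda$ for every $k$.
\end{theorem}

\begin{proof}
A path that starts at $i$ either stays there until time $t$ or jumps out of $i$.
Thus, on every path,
\[
\frac{S_i}{t}+\sum_{j\ne i}K_{ij}\ \ge\ \mathbf 1_{\{X(0)=i\}} .
\]
Averaging as in \eqref{eq:E} gives $\bar S_i/t+\sum_{j\ne i}\bar K_{ij}\ge N$.
Since $\bar K_{ij}=\bar S_i q'_{ij}$, we get
\begin{equation}\label{eq:S}
\bar S_i\ \ge\ \frac{Nt}{1+t\sum_{j\ne i}q'_{ij}}\ \ge\ \frac{Nt\,\epsilon}{1+ht}.
\end{equation}
Substitute $\bar K_{ij}=\bar S_i q'_{ij}$ in \eqref{eq:R} as well, and apply
$\log y=2\log\sqrt y\ge 2(1-1/\sqrt y)$ with $y=q'_{ij}/q_{ij}$:
\begin{equation}\label{eq:H}
\begin{aligned}
R(\Q';\Q)-R(\Q;\Q)
&=\sum_i\bar S_i\sum_{j\ne i}
\Big(q'_{ij}\log\frac{q'_{ij}}{q_{ij}}-q'_{ij}+q_{ij}\Big)\\
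&\ge\sum_i\bar S_i\sum_{j\ne i}\Big(\sqrt{q'_{ij}}-\sqrt{q_{ij}}\Big)^2 .
\end{aligned}
\end{equation}
(If $q'_{ij}=0$, both brackets equal $q_{ij}$. If $q'_{ij}>0$, then $q_{ij}>0$.)
Finally,
\[
\sum_{j\ne i}\Big(\sqrt{q'_{ij}}-\sqrt{q_{ij}}\Big)^2
\ \ge\ \frac\epsilon4\sum_{j\ne i}(q'_{ij}-q_{ij})^2
\ \ge\ \frac{\epsilon}{4h}\sum_{j=1}^h(q'_{ij}-q_{ij})^2 .
\]
The first inequality holds because
$(\sqrt{q'_{ij}}+\sqrt{q_{ij}})^2\le4/\epsilon$. The second is Cauchy--Schwarz
applied to $q'_{ii}-q_{ii}=-\sum_{j\ne i}(q'_{ij}-q_{ij})$. Inserting this bound
and \eqref{eq:S} in \eqref{eq:H} proves the theorem.
\end{proof}

\begin{remark}[A step that leaves $\Lambda_\epsilon$]\label{rem:exit}
The theorem also covers a run that is stopped on leaving $\Lambda_\epsilon$,
including its last step. Indeed, $\Q\mapsto\Q'$ is continuous on the compact set
$\overline\Lambda_\epsilon$. So for some $\delta\in(0,\epsilon]$ the rates of $\Q'$
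are at most $1/\delta$ for all $\Q\in\Lambda_\epsilon$, and
Theorem~\ref{thm:main} applies with $\delta$ in place of $\epsilon$.
\end{remark}

\begin{remark}[The order $\epsilon^2$ is optimal]\label{rem:sharp}
Take $h=2$, $N=1$ and $P^1_{12}=1$, and write $q=q_{12}$. Then $\bar K_{12}=1$ and
$1/q'=\bar S_1=1/q-t/(e^{qt}-1)$. Hence $q'>q$, and $q'/q\to1$ as $q\to\infty$.
Moreover,
\[
R(\Q';\Q)-R(\Q;\Q)=\log\frac{q'}{q}-\frac{q'-q}{q'}
\le\frac{(q'-q)^2}{qq'}\le\frac{\|\Q'-\Q\|^2}{2q^2}.
\]
For $q=1/(2\epsilon)$ and small $\epsilon$, both matrices lie in
$\Lambda_\epsilon$. So no constant larger than $2\epsilon^2$ is valid for this step.
\end{remark}

\begin{corollary}\label{cor:steps}
Under Assumption~\ref{ass},
$\sum_{k\ge0}\|\Q^{(k+1)}-\Q^{(k)}\|^2\le|\ell(\Q^{(0)})|/\lambda$, and every limit
point of the iterates is stationary.
\end{corollary}

\begin{proof}
Sum \eqref{eq:main} over $k$, using Lemma~\ref{lem:EM}(iii) and $\ell\le0$. In
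particular the steps tend to zero, so every limit point is a fixed point of the
continuous map $\Q\mapsto\Q'$.
\end{proof}

\subsection{Convergence to a single generator}

Square-summable steps do not make a bounded sequence converge, as the sequence
$\sin(\log k)$ shows. To exclude such drift we use a classical fact
(\cite{Loj65}; see also \cite{AMA05}).

\medskip
\noindent\textbf{\L ojasiewicz's inequality.}
\emph{If $F$ is real-analytic near $x^*\in\bR^d$, there are $\theta\in(0,1)$ and
$c>0$ such that $|F(x)-F(x^*)|^{1-\theta}\le c\,\|\nabla F(x)\|$ for all $x$ in a
neighbourhood of $x^*$.}

\begin{theorem}[Convergence of the iterates]\label{thm:conv}
Let $\Q^{(0)}\in\cD$. Then either $\|\Q^{(k)}\|\to\infty$, or $\Q^{(k)}$ converges
to a stationary point $\Q^*\in\cD$. In the second case:
\begin{enumerate}
\item[(a)] $\partial\ell/\partial q_{ij}\le0$ at $\Q^*$ for every rate with
$q^{(0)}_{ij}>0$;
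\item[(b)] if $\Q^{(0)}\in\Lambda_\epsilon$, then either some adjacent rate tends
to zero, or $\Q^*$ and all the iterates lie in $\Lambda_\delta$ for some
$\delta\in(0,\epsilon]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose $\|\Q^{(k)}\|\not\to\infty$, and let $\Q^*$ be a limit point. Each term of
$\ell$ is non-positive, so
$n_{sr}\log(e^{t\Q^{(k)}})_{sr}\ge\ell(\Q^{(k)})\ge\ell(\Q^{(0)})$ for observed
pairs. Hence $\Q^*\in\cD$, and $g_k=\ell(\Q^*)-\ell(\Q^{(k)})$ decreases to $0$.

As \eqref{eq:H} suggests, we work with the square roots of the rates. For
$x\in\bR^{h(h-1)}$, let $F(x)$ be the value of $\ell$ at the generator with rates
$x_{ij}^2$. Let $x^{(k)}$ and $x^*$ be the vectors of square roots of the rates of
$\Q^{(k)}$ and $\Q^*$, and put $d_k=\|x^{(k+1)}-x^{(k)}\|$. The function $F$ is
analytic near $x^*$. The update reads $x'_{ij}=x_{ij}\sqrt{A_{ij}/A_{ii}}$, so by
\eqref{eq:score},
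\begin{equation}\label{eq:grad}
\frac{\partial F}{\partial x_{ij}}=2x_{ij}(A_{ij}-A_{ii})
=2\big(A_{ii}+\sqrt{A_{ii}A_{ij}}\,\big)(x'_{ij}-x_{ij}).
\end{equation}
Near $\Q^*$ all the derivatives $A_{ij}$ are bounded, and the $A_{ii}=\bar S_i$ are
bounded away from zero. So there are $a,b,\rho>0$ such that, whenever
$\|x^{(k)}-x^*\|<\rho$,
\[
g_k-g_{k+1}\ge a\,d_k^2\qquad\text{and}\qquad g_k^{1-\theta}\le b\,d_k .
\]
The first bound comes from \eqref{eq:H} and Lemma~\ref{lem:EM}(iii), and the
second from \eqref{eq:grad} and \L ojasiewicz's inequality. For such $k$, if
$g_k>0$, concavity of $g\mapsto g^\theta$ gives
\[
g_k^\theta-g_{k+1}^\theta\ \ge\ \theta\,\frac{g_k-g_{k+1}}{g_k^{1-\theta}}
\ \ge\ \frac{a\theta}{b}\,d_k .
\]
If $g_k=0$ then $g_{k+1}=d_k=0$, and the outer inequality still holds. By the
triangle inequality,
\[
V_k=\|x^{(k)}-x^*\|+\frac{b}{a\theta}\,g_k^\theta
\]
therefore satisfies $V_{k+1}\le V_k$ whenever $V_k<\rho$. Since $V_k\to0$ along a
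subsequence, $V_k\to0$. Thus $\Q^{(k)}\to\Q^*$. By continuity $\Q^*$ is a fixed
point of the update, so it is stationary.

For (a), suppose $q^{(0)}_{ij}>0$ and $A_{ij}>A_{ii}$ at $\Q^*$. Stationarity
forces $q^*_{ij}=0$. Zero rates remain zero, so every rate that is positive in
$\Q^*$ is positive in all iterates, and Lemma~\ref{lem:EM}(ii) gives
$A_{ij}(\Q^{(k)})>0$ for all $k$. By Lemma~\ref{lem:EM}(i), the sequence
$q^{(k)}_{ij}$ is then positive and eventually increasing. It cannot tend to $0$,
a contradiction.

For (b), suppose the adjacent rates of $\Q^*$ are positive. Each adjacent rate
then forms a positive sequence with a positive limit, so it is bounded away from
zero. All rates are bounded above, and the last row remains zero.
\end{proof}

\begin{remark}[The meaning of the boundary]
Theorem~\ref{thm:conv} contains \cite[Theorem 2.10]{dRS18} under either reading
of its boundary alternative. If $\epsilon$ may be decreased at will, as that
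paper allows, the boundary means blow-up or a vanishing adjacent rate, and (b)
applies. If $\epsilon$ is kept fixed, a sequence that never leaves
$\Lambda_\epsilon$ is bounded and so converges to a stationary point. This point
lies in $\Lambda_\epsilon$ unless it attains one of the bounds $\epsilon$ and
$1/\epsilon$.
\end{remark}

\begin{remark}[Stationary points need not be isolated]\label{rem:cont}
One cannot deduce Theorem~\ref{thm:conv} from Corollary~\ref{cor:steps} by
arguing that stationary points are isolated. The obstacle is the familiar
non-uniqueness of matrix logarithms \cite{Cul66,Cut73}. Take $h=4$ and $N=t=1$,
and let $J$ be the $3$-by-$3$ matrix with all entries $1/3$. The real matrices $Z$
with $ZJ=JZ=0$ and $Z^2=J-I$ correspond to the complex structures on the plane
$\ker J$; choose a compact arc of them. Let $\Q_Z$ have upper left block
$\alpha(J-I)+2\pi Z-I$, default rates $q_{i4}=1$ for $i\le3$, and zero last row.
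For large $\alpha$, all the $\Q_Z$ are generators in a common $\Lambda_\epsilon$.
Since $Z$ commutes with $J$ and $e^{2\pi Z}=I$, the matrix $e^{\Q_Z}$ does not
depend on $Z$. With this matrix as the data, every $\Q_Z$ maximizes $\ell$, by
Gibbs' inequality.
\end{remark}

\section{Competitor Arguments}\label{sec:comp}

\subsubsection*{The original proof of the main theorem}

In \cite{dRS18} the logarithm in $R$ is expanded with a second order remainder,
and rates that rise are treated separately from rates that fall. The two cases
call for an upper bound on $\bar K_{ij}$, a lower bound on $\bar K_{ij}$ and a
lower bound on $\bar S_i$, all in terms of the old generator. These form
Lemma~2.8 of that paper, whose proof involves a hitting time comparison and
lower bounds on transition probabilities along chains of adjacent ratings.

Here the square root inequality in \eqref{eq:H} removes the case distinction and
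both bounds on $\bar K_{ij}$. The bound \eqref{eq:S} on $\bar S_i$ is immediate
because it is stated in terms of the \emph{new} generator. The effect on the
result is as follows.

\begin{center}\small
\begin{tabular}{l|c|c}
 & Proof in \cite{dRS18} & Theorem~\ref{thm:main}\\ \hline
Adjacent rates bounded below & used & not used\\
$n_{ii}>0$ for every rating & used & not used\\
$q^{(0)}_{ij}=0$ for unobserved pairs & used & not used\\
$\lambda$ depends on the TPM entries & yes & no\\
Size of $\lambda$ as $\epsilon\to0$ & exponentially small in $1/\epsilon$
 & order $\epsilon^2$\\ \hline
\end{tabular}
\end{center}

The inequality in \eqref{eq:H} is the classical comparison of relative entropy
with squared Hellinger distance. Measuring the progress of the EM by a relative
entropy is also well established, see \cite{KKS21}. The step we have not seen
elsewhere is \eqref{eq:S}.

\subsubsection*{Convergence of the whole sequence}

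Theorem~2.10 of \cite{dRS18} is presented there as a direct consequence of
\eqref{eq:main} and of the likelihood convergence in \cite[Theorem 4]{BS05}.
That reasoning yields Corollary~\ref{cor:steps}. The usual criteria for going
further \cite{Wu83,Vai05} require isolated stationary points, a condition that
can fail by Remark~\ref{rem:cont}.

The method we use for this last step is known. The passage from \L ojasiewicz's
inequality to convergence follows Absil, Mahony and Andrews \cite{AMA05}, and
Noll \cite{Nol} studies EM iterates for likelihoods definable in an o-minimal
structure. For multiplicative updates with limits on the boundary, Chen and So
\cite{CS26} use a scaled form of the inequality. The closest argument is that of
Salek and Hayashi \cite[Theorem 2.4]{SH26}, who treat an entropic iteration for
wiretap channels with square root coordinates, the Hellinger bound, and a sign
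argument like the one in (a). What is specific to the present algorithm is the
identity \eqref{eq:grad}.

\section{Conclusions and future research}

The forcing inequality \eqref{eq:main} follows from one pathwise inequality and
the form of the M-step, and an upper bound on the rates is the only constraint it
needs. Together with analyticity of the likelihood, the same computation shows
that the EM sequence converges unless its norm tends to infinity. The latter
does happen: in Remark~\ref{rem:sharp} the update has no fixed point. It would be
useful to characterize, in terms of the TPMs alone, when blow-up is impossible.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:EM}}

Let $\Omega_{sr}$ be the set of right-continuous paths on $[0,t]$ from $s$ to $r$
with finitely many jumps. Give it the measure $d\omega$ that counts the sequence
of visited states and is Lebesgue measure in the ordered jump times. For any
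$h$-by-$h$ matrix $\M=(m_{ij})$ we have, with $0^0=1$,
\begin{equation}\label{eq:path}
(e^{t\M})_{sr}=\int_{\Omega_{sr}}L(\M;\omega)\,d\omega,
\qquad
L(\M;\omega)=\exp\Big(\sum_i m_{ii}S_i\Big)\prod_{i\ne j}m_{ij}^{K_{ij}} .
\end{equation}
To see this, let $\mathbf D$ be the diagonal part of $\M$ and iterate the identity
\[
e^{t\M}=e^{t\mathbf D}+\int_0^t e^{v\mathbf D}(\M-\mathbf D)\,e^{(t-v)\M}\,dv .
\]
The paths with $k$ jumps have measure at most $(ht)^k/k!$. The resulting series
therefore converges locally uniformly in complex $\M$, and \eqref{eq:path} may be
differentiated under the integral. For $\Q\in\cD$ and an observed pair,
$L(\Q;\cdot)/(e^{t\Q})_{sr}$ is the density of the chain given $X(0)=s$ and
$X(t)=r$. We write $\bE_{sr}$ for the corresponding expectation.

Differentiating $\ell$ gives, for all $i$ and $j$,
\[
A_{ij}(\Q)=\sum_{s,r}\frac{n_{sr}}{(e^{t\Q})_{sr}}
\int_{\Omega_{sr}}\frac{\partial L}{\partial m_{ij}}(\Q;\omega)\,d\omega .
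\]
Now $\partial L/\partial m_{ii}=S_iL$, and
$m_{ij}\,\partial L/\partial m_{ij}=K_{ij}L$ for $i\ne j$. This proves the
identities in (i). Continuity follows because the $A_{ij}$ are analytic and
$A_{ii}=\bar S_i>0$.

For a fixed path and $i\ne j$, the derivative $\partial L/\partial m_{ij}$ is
either identically zero or a monomial in the rates times a positive factor. It is
therefore non-negative at a generator, and if it is positive at $\Q$ it is
positive at every generator whose rates are positive wherever those of $\Q$ are.
This proves (ii).

For (iii), fix an observed pair. If $q'_{ij}=0$ then $\bar K_{ij}=0$, so
$K_{ij}=0$ almost surely under the conditioned law. Hence $L(\Q';X)$ and $L(\Q;X)$
are almost surely positive, with integrable logarithms. Restrict \eqref{eq:path}
for $\Q'$ to the paths with $L(\Q;\omega)>0$ and apply Jensen's inequality:
\[
\frac{(e^{t\Q'})_{sr}}{(e^{t\Q})_{sr}}
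\ \ge\ \bE_{sr}\bigg[\frac{L(\Q';X)}{L(\Q;X)}\bigg]
\ \ge\ \exp\Big(\bE_{sr}\big[\log L(\Q';X)-\log L(\Q;X)\big]\Big)\ >\ 0 .
\]
Thus $\Q'\in\cD$. Taking logarithms and summing with weights $n_{sr}$ gives
$\ell(\Q')-\ell(\Q)\ge R(\Q';\Q)-R(\Q;\Q)$. The right side is non-negative because
$\Q'$ maximizes $R(\,\cdot\,;\Q)$. \qed

\end{document}
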